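# Beyond the Ground Truth: Instance-Optimal Learning and Evaluation of MNLs on All Slates

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-slate error of a multinomial logit model (MNL) can be approximated efficiently when the true weights are known. Usually, however, one only has a log of slates and the items chosen from them. We determine how accurately such a log allows an MNL to be learned and evaluated on all slates, for every non-adaptive choice of slates and every weight vector.

The obvious obstacle is a second MNL that the log cannot distinguish from the true one. We give a polynomial-time algorithm that matches this lower bound on every instance. It loses a constant factor in the error, and a factor in the sample size that is polylogarithmic in the number of items, the number of samples, and the weight ratio. It also certifies the worst-slate error of any candidate MNL from the log alone. We show that the dependence on the weight ratio cannot be removed, and we give an explicit formula for the sample complexity of each MNL under uniformly random pairs. The main tool is a new theorem on strongly Rayleigh distributions: conditioning on many coordinates acts on the covariance almost exactly as Gaussian elimination does.

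## 1 Introduction

An MNL $M=M^\theta$ on $[n]$ has weights $w_i=e^{\theta_i}$. From a non-empty *slate* $S\subseteq[n]$ it selects $i\in S$ with probability $M_S(i)=w_i/w(S)$, where $w(S)=\sum_{j\in S}w_j$. We write $\kappa=\max_{i,j}w_i/w_j$. A fitted model is often used on slates that never occurred in training, so Chierichetti et al. (2026a) measure its quality by

$$d_p(M,M')=\max_{S\ne\varnothing}\|M_S-M'_S\|_p,\qquad p\in\{1,\infty\}.$$

**Evaluating an MNL from the log alone.** Chierichetti et al. (2026b) show how to approximate these distances from the two weight vectors. Their experiments find that non-adaptive learning does well on some instances and badly on others. Two questions remain. What determines the worst-slate error that a given dataset permits? And can this error be measured without the true weights?

We study both questions for a *log* of $m\ge4$ independent samples. In sample $t$, a slate $S_t$ is drawn from an arbitrary unknown distribution $\mathcal D_t$, and a winner is drawn from $M_{S_t}$. This covers fixed lists of slates and i.i.d. slates of any sizes.

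**A benchmark for each instance.** The information in the log for distinguishing $\theta$ from $\theta'$ is the total squared Hellinger distance

$$H(\theta,\theta')^2=\sum_{t=1}^m\mathbb E_{S\sim\mathcal D_t}\sum_{a\in S}\Big(\sqrt{M^\theta_S(a)}-\sqrt{M^{\theta'}_S(a)}\Big)^2 .$$

For the true parameter $\theta$, define

$$\omega(K)=\sup\{d_1(M^\theta,M^{\theta'}):H(\theta,\theta')^2\le K\}.$$

No method can certify an error below $\omega(1/16)/2$ (Proposition 2.1). This bound applies even to a learner who is told that the truth is one of two given models. An actual learner faces $n$ unknown weights and $2^n-1$ slates.

### 1.1 Contribution 1: Instance-Optimal Learning and Evaluation

Our main result, Theorem 2.2, gives one polynomial-time algorithm whose error on every instance is

$$O\big(\omega(K)+1/m\big),\qquad K=\operatorname{polylog}(\kappa nm).$$

For i.i.d. slates, $H^2$ is proportional to $m$. So, with polylogarithmically more samples, *learning all slates is as easy as ruling out the single hardest alternative*. The algorithm needs to know neither $\kappa$ nor the slate distributions. It also evaluates $d_\infty(M,M')$ to the same accuracy for all candidates $M'$ simultaneously, including candidates trained on the same log.

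The theorem does not require the weights to be estimable. For example, an item may be so light that it never wins. Error bounds for log-weights are then vacuous, although every slate may still be predicted well.

### 1.2 Contribution 2: When Uniform Sampling Suffices

For uniformly random pairs we compute the benchmark (Theorem 4.1). The sample complexity is $\tilde\Theta(n^2\Gamma/\varepsilon^2)$, where $\Gamma$ is an explicit function of the weights and $\varepsilon$. For the power law $w_i=i^{-\alpha}$, this equals $\tilde\Theta(n^{1+\min\{\alpha,1\}}/\varepsilon^2)$.

Related work and the full proofs are in the appendices. Throughout, $c$, $C$, and the constants in $O(\cdot)$ are absolute.

## 2 An Algorithm for Learning and Evaluation

Call a procedure *honest* if it outputs a model $\hat M$ and a number $\bar\varepsilon$ such that, for every MNL $M$, we have $d_1(M,\hat M)\le\bar\varepsilon$ with probability at least $7/8$. The standard two-point argument (Le Cam, 1973) gives the following.

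**Proposition 2.1.** *Let $\varepsilon<\omega(1/16)/2$. There is an MNL $M'$ such that every learner has $d_1$-error above $\varepsilon$ with probability at least $3/8$ on $M$ or on $M'$. Moreover, on $M$ itself, every honest procedure outputs $\bar\varepsilon>\varepsilon$ with probability at least $1/2$.*

Our main theorem matches this bound (see Appendix B).

**Theorem 2.2.** *There is a randomized algorithm that, given the log and $\delta\in(0,1/2)$, runs in time $\operatorname{poly}(n,m,\log(1/\delta))$ and outputs an MNL $\hat M$ and a polynomial-time computable function $\bar d$. Let $K=C\ln^{12}(\kappa nm/\delta)$ and $\varepsilon=\omega(K)+1/m$. With probability at least $1-\delta$:*

1. *every MNL $M'$ satisfies $d_\infty(M,M')\le\bar d(M')\le d_\infty(M,M')+O(\varepsilon)$;*
2. *$d_1(M,\hat M)\le32\,\bar d(\hat M)=O(\varepsilon)$.*

### 2.1 Confidence Bounds from Win Counts

Let $\sigma_a$ be the number of wins of item $a$. For $i\ne j$ and $t\in\mathbb Z$, let $N_{ij}(t)$ count the ways of choosing one winner from each logged slate so that the win counts are $\sigma+t(e_j-e_i)$. Define

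$$F_{ij}(\Delta)=\frac{\sum_{t\le0}N_{ij}(t)e^{\Delta t}}{\sum_tN_{ij}(t)e^{\Delta t}},\qquad u_{ij}(\alpha)=\sup\{\Delta:F_{ij}(\Delta)\ge\alpha\}\in(-\infty,\infty].$$

The function $F_{ij}$ is continuous and non-increasing. Condition on the slates and on the counts of all items other than $i,j$. Then $F_{ij}(\theta_j-\theta_i)$ is the distribution function of $\sigma_j$ at its observed value. Hence

$$\Pr[\theta_j-\theta_i>u_{ij}(\alpha)]\le\alpha.\tag{1}$$

These are classical exact conditional confidence bounds. Our task is to show that conditioning on $n-2$ counts leaves them tight enough.

### 2.2 From Pairs to All Slates

We use Theorem 2.2 of Chierichetti et al. (2026b). Given two MNLs and $\gamma<1/3$, it returns a value in $[d_\infty-\gamma,d_\infty]$ in time $O(n^2/\gamma^3)$.

**Algorithm 1**

1. Set $\alpha=\delta/(4n^2)$. For all $i\ne j$, compute $u_{ij}$ with $u_{ij}(\alpha)\le u_{ij}\le u_{ij}(\alpha/100)$.
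2. Let $G$ be the maximum of $\ln(nm)$ and all finite $|u_{ij}|$. Compute the shortest-path distances $\bar u_{ij}$ for the arc lengths $\min\{u_{ij},nG\}$. Fail if there is a negative cycle.
3. Form the $2n$ *corner* MNLs, with log-weights $(\bar u_{ij})_{j\in[n]}$ and $(-\bar u_{ji})_{j\in[n]}$ for $i\in[n]$. Output any corner as $\hat M$.
4. Given $M'$, estimate its $d_\infty$-distance to each corner with $\gamma=1/m$. Let $\bar d(M')$ be the largest estimate plus $2/m$.

### 2.3 The Dependence on the Weight Ratio

A power of $\ln\kappa$ is unavoidable in Theorem 2.2 (see Appendix E).

**Theorem 2.3.** *For infinitely many $n$, there are a fixed list of $O(n^7)$ pairs and an MNL with $\ln\kappa=\Theta(n\log n)$ such that $\omega(K)=o(1)$ whenever $K=o(\sqrt n)$. Nevertheless, on this MNL, every honest procedure outputs $\bar\varepsilon\ge1/14$ with probability at least $1/2$.*

In particular, Theorem 2.2 fails for every algorithm if $K=(\ln\kappa)^{0.49}\operatorname{polylog}(nm)$.

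## 3 Conditioning on Win Counts

A polynomial is *stable* if it is nonzero whenever all its variables have positive imaginary part. Call a random vector $X\in\mathbb Z_{\ge0}^n$ *stable* if $\mathbb E\prod_az_a^{X_a}$ is a homogeneous stable polynomial. These are the integer-valued homogeneous strongly Rayleigh distributions. Given the slates, $\sigma$ is stable, since its generating polynomial is $\prod_t\sum_{a\in S_t}M_{S_t}(a)z_a$.

**Lemma 3.1.** *Let $X$ be stable.*

1. *Exponential tilting and conditioning on the values of some coordinates preserve stability.*
2. *$c_{ab}:=-\operatorname{Cov}(X_a,X_b)\ge0$ for $a\ne b$. Thus $\operatorname{Cov}(X)$ is a graph Laplacian.*
3. *The function $\phi(u)=\ln\mathbb Ee^{u\langle x,X\rangle}$ satisfies $|\phi'''|\le2\|x\|_\infty\phi''$.*

The Schur complement of $L\succeq0$ onto $T\subseteq[n]$ is defined by $x^\top\operatorname{Sc}(L,T)x=\min\{v^\top Lv:v_T=x\}$. For a Gaussian vector with covariance $L$, it is the conditional covariance given the coordinates outside $T$. We prove a discrete counterpart (see Appendix C).

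**Theorem 3.2.** *Let $X$ be stable with covariance $L$, and let $T\subseteq[n]$ be non-empty. Suppose that $\|v\|_\infty^2\le R\,v^\top Lv$ for every $v$ vanishing on $T$. Let $\beta\in(0,1/2)$ and assume $\eta:=C\sqrt R\ln(n/\beta)\le1/2$. Then, with probability at least $1-\beta$,*

$$(1-\eta)\operatorname{Sc}(L,T)\preceq\operatorname{Cov}(X_T\mid X_{[n]\setminus T})\preceq(1+\eta)\operatorname{Sc}(L,T).$$

The hypothesis says that every vertex is within effective resistance $R$ of $T$. No spectral gap is needed. The proof reveals the coordinates in random order and shows that each step performs one step of Gaussian elimination, up to a small multiple of the star of the eliminated vertex.

To prove Theorem 2.2, we put one item from each weight scale into $T$. Theorem 3.2 then reduces the problem to $O(1+\log\kappa)$ dimensions while retaining enough information. We apply it at suitably chosen *false* parameters. This captures one-sided evidence, such as an item never winning, that the Fisher information at the true parameter misses.

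## 4 Non-Adaptively Estimating All Slates from Uniform Pairs

Order the items so that $w_1\ge\dots\ge w_n$, and define

$$\rho_i=\sum_{j>i}\frac{w_j}{w_i},\qquad\nu_i=\sum_{j=1}^n\min\Big\{\frac{w_i}{w_j},\frac{w_j}{w_i}\Big\},\qquad\Gamma=\max_{i<n}\frac{\min\{1,\rho_i+\varepsilon\}}{\nu_i}.$$

Here $\nu_i$ is a soft count of the items comparable to $i$, while $\rho_i$ measures how well the lighter items can jointly compete with $i$. We prove the following (see Appendix D).

**Theorem 4.1.** *Let the slates be uniformly random pairs, and let $\varepsilon\le c$. If $m\ge Kn^2\Gamma/\varepsilon^2$, then $\omega(K)=O(\varepsilon)$. If $m\le cn^2\Gamma/\varepsilon^2$, then $\omega(1/16)=\Omega(\varepsilon)$.*

By Proposition 2.1 and Theorem 2.2, certified error $\Theta(\varepsilon)$ therefore takes $n^2\Gamma/\varepsilon^2$ uniform pairs, up to a factor $\operatorname{polylog}(\kappa n/\varepsilon)$. Adaptive learning takes $O(n\log n/\varepsilon^2)$ queries (Chierichetti et al., 2026a). Relative to this bound, the price of uniform sampling is $n\Gamma$, up to logarithms.

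- If half the weights are $1$ and half are $n^{10}$, then $\Gamma=\Theta(1/n)$. Nearly linearly many pairs suffice despite the large ratio.
- If one weight is $n$ and the others are $1$, then $\Gamma=\Theta(1)$. Quadratically many pairs are needed.
- If $w_i=i^{-\alpha}$ for fixed $\alpha\ge0$, then $\Gamma$ has order $n^{\alpha-1}$, $1/\log n$, or $1$, according as $\alpha<1$, $\alpha=1$, or $\alpha>1$. This agrees with the growing advantage of adaptivity in Appendix J.8 of Chierichetti et al. (2026b).

## 5 Conclusions, Limitations, and Future Work

The worst-slate accuracy that a non-adaptive log permits is governed by its hardest two-model test. This accuracy can be attained and certified in polynomial time, without the true weights.

**Limitations.** The data must come from an MNL, and the slates must not depend on earlier winners. The algorithm approximates permanents, so it is not yet practical for large catalogs. The optimal exponent of $\ln\kappa$ lies between $1/2$ and $12$. Determining it, obtaining nearly linear running time, and handling adaptive logs remain open.

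## A Related Work

The closest works are those of Chierichetti et al. (2026a,b). The first bounds the worst-case query complexity when the learner chooses the slates. The second computes distances between known models and learns almost all pairs non-adaptively. Here the slates are given, and the guarantee is optimal for each weight vector separately.

A long line of work, starting with Simons and Yao (1999), estimates the weights of many items from comparisons. Hendrickx et al. (2020) and Chen (2023) relate the error to effective resistance when there are sufficiently many samples. Han et al. (2026) bound the pairwise error of maximum likelihood by a resistance term plus a remainder controlled by the spectral gap. See also Bong and Rinaldo (2022), Yang and Ma (2026), and, for larger slates, Han and Xu (2023). These results bound parameter error, which does not characterize worst-slate error when the weights are widely spread.

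The benchmark $\omega$ is a Hellinger modulus in the sense of Donoho and Liu (1991), localized as in Cai and Low (2015). Conditioning to remove nuisance parameters is classical (Andersen, 1970; Mehta and Patel, 1995).

Strongly Rayleigh distributions were introduced by Borcea et al. (2009). Ghosh et al. (2016) prove a central limit theorem for them in fixed dimension. Isaev et al. (2020) obtain precise asymptotics for win counts on well-expanding graphs of degree at least $n^{1/3+\Omega(1)}$.

Our proofs borrow several ideas. Random elimination order comes from Kyng and Sachdeva (2016). Determinantal representations are used as in Marcus et al. (2015). Lemma B.3 is a weak form of the capacity argument of Gurvits (2008), and estimates like Lemma C.2 go back to Hájek (1964).

## B Omitted Proofs from Section 2

### B.1 Preliminary Lemmas

*Proof of Proposition 2.1.* Choose $M'$ with $H^2\le1/16$ and $d_1(M,M')>2\varepsilon$. Squared Hellinger distance is subadditive over independent samples, so the two laws of the log have total variation distance at most $H\le1/4$. No output is within $\varepsilon$ of both models, which gives the first claim. Under $M$, an honest $\bar\varepsilon$ bounds both $d_1(M,\hat M)$ and $d_1(M',\hat M)$ with probability at least $1-\frac18-\frac18-\frac14$. The triangle inequality gives the second claim. ∎

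**Lemma B.1.** *Any two MNLs satisfy $d_1\le32\,d_\infty$.*

*Proof.* Let their weights be $w$ and $v$. We may assume $\gamma:=d_\infty\le1/4$. Fix a slate $S$, let $i$ be its heaviest item under $w$, and scale so that $w_i=v_i=1$.

If $U\subseteq S\setminus\{i\}$ has $w(U)\le1$, then $|\frac1{1+w(U)}-\frac1{1+v(U)}|\le\gamma$. Hence $1+v(U)\le4$ and $|w(U)-v(U)|\le8\gamma$.

Split $S\setminus\{i\}$ by the sign of $w_a-v_a$. Pack each part into such sets $U$, all but at most one of weight above $1/2$. This uses at most $2w(S)$ sets. Thus $\|M_S-M'_S\|_1\le2\sum_{a\in S}|w_a-v_a|/w(S)\le32\gamma$. ∎

Let $L^\theta$ be the covariance of $\sigma$ given the slates, so that $x^\top L^\theta x=\sum_t\operatorname{Var}_{a\sim M^\theta_{S_t}}(x_a)$. Let $\bar L^\theta=\mathbb EL^\theta$. Clipping the coordinates of $x$ to an interval increases neither quadratic form. Note also that $H$ satisfies the triangle inequality.

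**Lemma B.2.** *For every $\theta$:*

1. *If $\|x\|_\infty\le1$, then $H(\theta,\theta+x)^2\le2x^\top\bar L^\theta x\le2m\|x\|_\infty^2$.*
2. *If $y$ is the coordinatewise maximum or minimum of $y^1,\dots,y^k$, then $H(\theta,\theta+y)^2\le2\sum_lH(\theta,\theta+y^l)^2$.*
3. *If $\lambda\ge1$, $\theta'-\theta\in[0,\lambda]^n$, and $H(\theta,\theta')^2\le K_1$, then every event $E$ satisfies $\Pr_\theta[E]\le e^{-K_1}+e^{C\lambda K_1}\Pr_{\theta'}[E]$.*

*Proof.* (1) The curve $u\mapsto\sqrt{M_S^{\theta+ux}}$ has squared speed $\frac14\operatorname{Var}_{M_S^{\theta+ux}}(x)$. For $u\in[0,1]$, this is at most $\frac{e^2}4\operatorname{Var}_{M^\theta_S}(x)$.

(2) Fix $S$. Let $A=\sum_a\sqrt{M_S^\theta(a)M_S^{\theta+y}(a)}$, so that the squared Hellinger distance on $S$ is $h=2(1-A)$. Put $\psi(u)=(e^{u/2}-1)^2$. Projecting one unit vector onto the line of the other gives

$$\min_{b\in\mathbb R}\sum_aM_S^\theta(a)\psi(y_a-b)=1-A^2\in[h/2,h].$$

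Let $b^l$ be the minimizer for $y^l$, and let $b$ be the maximum (respectively, minimum) of the $b^l$. Then $y_a-b$ lies between the smallest and largest of the numbers $y^l_a-b^l$. Since $\psi$ decreases and then increases, $\psi(y_a-b)\le\sum_l\psi(y_a^l-b^l)$. Sum over items and samples.

(3) For one sample drawn under $\theta$, let $v$ be the log-likelihood ratio of $\theta$ to $\theta'$. Then $|v|\le\lambda$ and $\mathbb Ee^{-v}=1$. The sample contributes $\mathbb E(1-e^{-v/2})^2$ to $H^2$. Checking the ranges $v\le-1$, $|v|\le1$, and $1\le v\le\lambda$ gives

$$e^{v/\lambda}-1+(e^{-v}-1)/\lambda\le C'(1-e^{-v/2})^2 .$$

Hence $\mathbb E\exp(\sum_tv_t/\lambda)\le e^{C'K_1}$. By Markov's inequality, the likelihood ratio exceeds $e^{(C'+1)\lambda K_1}$ with probability at most $e^{-K_1}$. ∎

We use the following closure properties (Wagner, 2011, Lemma 2.4). Scaling a variable by a positive number, differentiating, and setting a variable to a real value each send a stable polynomial to a stable polynomial or to zero. In particular, so does extracting the coefficient of $z_a^k$.

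**Lemma B.3.** *Let $q$ be stable, with $N$ variables, nonnegative coefficients, and degree at most $m$. Its coefficient of $z^k$ is at least $(m+1)^{-N}\inf_{z>0}q(z)/z^k$.*

*Proof.* For $N=1$, the polynomial is real-rooted, so its coefficients are log-concave with no internal zeros. If the $k$th coefficient vanishes, the infimum is zero. Otherwise, some $z>0$ makes the $k$th term the largest of at most $m+1$ terms. For general $N$, apply this to $z_1$ with the other variables fixed and positive, and then apply induction to the coefficient of $z_1^{k_1}$. ∎

### B.2 The Confidence Bounds Are Tight

Set

$$\lambda=\lceil10\ln(\kappa nm/\delta)\rceil,\qquad K_1=1000\lambda^5,\qquad K=C\lambda^{12},\qquad\omega=\omega(K),$$

where $C$ is large. This $K$ agrees with that of Theorem 2.2 up to a constant. In this subsection we assume $\omega\le1/30$.

Partition the items into *windows* by the value of $\lfloor\theta_a\rfloor$. Let $T_0$ contain one item from each window, so that $|T_0|\le\ln\kappa+2$. For $a,b$ in the same window, the slate $\{a,b\}$ shows that

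$$H(\theta,\theta+z)^2\le K\quad\Longrightarrow\quad|z_a-z_b|\le3\omega\le1/10.\tag{2}$$

Consequently, whenever $H(\theta,\theta')^2\le K_1$,

$$(v_a-v_b)^2\le\frac8K\,v^\top\bar L^{\theta'}v\qquad\text{for all }v\in\mathbb R^n.\tag{3}$$

To see this, normalize $v_a=1$ and $v_b=0$, and clip $v$ to $[0,1]$. Then $z=\theta'+v-\theta$ violates the conclusion of (2). Thus $H(\theta',\theta'+v)\ge\sqrt K-\sqrt{K_1}\ge\sqrt K/2$, and Lemma B.2(1) gives (3).

Fix $i\ne j$ and let $T=T_0\cup\{i,j\}$, so that $|T|\le\lambda$. Let $\mathcal F$ consist of the slates and the counts outside $T$. Let $\pi$ be the law of $\sigma_T$ given $\mathcal F$, under $\theta$. For $y\in\mathbb R^T$, define

$$\Lambda(y)=\ln\sum_\xi\pi(\xi)e^{\langle y,\xi\rangle},\qquad f(y)=\Lambda(y)-\langle y,\sigma_T\rangle .$$

Call $y\in[0,\lambda]^T$ *far* if $H(\theta,\theta+z)^2>K_1$ for every $z\in\mathbb R^n$ with $z_T=y$.

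**Lemma B.4.** *For each far $y$, we have $f(y)\ge\lambda^3$ with probability at least $1-e^{-4\lambda^2}$.*

*Proof.* **Choosing a false parameter.** Let $x=y/\lambda$. For $k=0,\dots,\lambda$, put

$$D_k=\min\{H(\theta,\theta+z):z\in[0,k]^n,\ z_T=kx\}.$$

We have $D_0=0$ and $D_\lambda>\sqrt{K_1}$. So some $k<\lambda$ satisfies $D_k\le\sqrt{K_1}$ and $D_{k+1}-D_k\ge\sqrt{K_1}/\lambda$. Let $\theta'=\theta+z$ attain $D_k$. This choice is deterministic. Write $L=L^{\theta'}$ and $\bar L=\bar L^{\theta'}$.

If $v\in[0,1]^n$ extends $x$, then $z+v$ is a candidate for $D_{k+1}$. By the triangle inequality, Lemma B.2(1), and clipping,

$$v^\top\bar Lv\ge K_1/(2\lambda^2)=500\lambda^3\qquad\text{whenever }v_T=x.\tag{4}$$

**Passing to the realized slates.** Let $\tau=100\lambda^2$, let $I_T$ be the coordinate projection onto $T$, and set $A=\bar L+\tau I_T$. By (3), $\|v\|_\infty^2\le(2/\tau)v^\top Av$ for all $v$. Hence $A\succ0$, and each slate's contribution to $L$ is at most $(2/\tau)A$.

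The matrix Chernoff bound (Tropp, 2012) says that independent positive semidefinite $n\times n$ matrices of norm at most $b$, with expected sum $I$, have sum at least $I/2$ except with probability $ne^{-1/(8b)}$. Apply it after normalizing by $A$, treating $\tau I_T$ as $\tau$ deterministic summands. Except with probability $ne^{-\tau/16}$,

$$L\succeq\tfrac12\bar L-\tfrac\tau2I_T.\tag{5}$$

On this event, (3) gives the hypothesis of Theorem 3.2 with $R=16/K$, and (4) gives $x^\top\operatorname{Sc}(L,T)x\ge200\lambda^3$.

**Conditioning.** Let $\phi(u)=\Lambda(ux)$. Under $\theta'$, the law of $\sigma_T$ given $\mathcal F$ is $\pi$ tilted by $kx$. The conditional variance of $\langle x,\sigma_T\rangle$ is therefore $\phi''(k)$.

Let $C_0$ be the constant in Lemma B.2(3). Apply Theorem 3.2 under $\theta'$, given the slates, with $\beta=e^{-(C_0+1)\lambda K_1}$. This is allowed because $\ln(n/\beta)=O(\lambda^6)$ and $K=C\lambda^{12}$. The event that (5) holds but $\phi''(k)<100\lambda^3$ has probability at most $\beta$ under $\theta'$. By Lemma B.2(3), it has probability at most $2e^{-K_1}$ under $\theta$.

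Suppose that $\phi''(k)\ge100\lambda^3$. Lemma 3.1(3) gives $\phi''\ge100e^{-2}\lambda^3$ on $[k,k+1]$. Therefore

$$J:=\Lambda(y)-2\Lambda(y/2)=\int_0^\lambda\min\{u,\lambda-u\}\,\phi''(u)\,du\ge4\lambda^3 .$$

Finally, $\mathbb E[e^{-f(y)/2}\mid\mathcal F]=e^{-J/2}$, so $\Pr[f(y)<J/2\mid\mathcal F]\le e^{-J/4}$. The total failure probability is at most $ne^{-\tau/16}+2e^{-K_1}+e^{-\lambda^3}\le e^{-4\lambda^2}$. ∎

**Lemma B.5.** *With probability at least $1-\delta/2$, the following holds for all $i\ne j$ and $s\in[0,\lambda]$. If $\theta_j-\theta_i+s\le u_{ij}(\alpha/100)$, then some $z$ has $z_j-z_i=s$ and $H(\theta,\theta+z)^2\le4K_1$.*

*Proof.* For each $(i,j)$, require the conclusion of Lemma B.4 at every far point of the grid $(\frac1m\mathbb Z\cap[0,\lambda])^T$. This grid has at most $e^{2\lambda^2}$ points. Also require $\pi(\sigma_T)\ge e^{-2\lambda^2}$, which fails with probability at most $(m+1)^\lambda e^{-2\lambda^2}$. A union bound shows that all requirements hold with probability at least $1-\delta/2$.

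Suppose that no suitable $z$ exists for $(i,j,s)$. Consider any $y\in\mathbb R^T$ with $y_i=0$ and $y_j=s$.

By Lemma 3.1, the mixed second derivatives of $f$ are nonpositive, so $f$ is submodular. It vanishes on constant vectors, because $\sum_{a\in T}\sigma_a$ is determined by $\mathcal F$. Hence, for every real $b$,

$$f(y\wedge b\mathbf1)+f(y\vee b\mathbf1)\le f(y).$$

Moreover, $f\ge\ln\pi(\sigma_T)\ge-2\lambda^2$ everywhere. Thus the vector $y'$ obtained by clipping $y$ to $[0,s]$ satisfies $f(y')\le f(y)+4\lambda^2$.

Round $y'$ to a grid point $y''$. This point is far, since otherwise Lemma B.2(1) would give an extension of $y'$ with $H^2\le4K_1$. As $\|\nabla f\|_1\le2m$, we obtain

$$f(y)\ge f(y'')-2-4\lambda^2\ge\lambda^3-4\lambda^2-2.$$

Now apply Lemma B.3 to the stable polynomial

$$q(z)=\sum_\xi\pi(\xi)e^{s(\xi_j-\sigma_j)}\prod_{a\in T\setminus\{i,j\}}z_a^{\xi_a},$$

at the exponent $\sigma_{T\setminus\{i,j\}}$. The ratio in that lemma equals $e^{f(y)}$ when $z_a=e^{y_a}$. Therefore

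$$Z:=\sum_t\pi\big(\sigma_T+t(e_j-e_i)\big)e^{st}\ge(m+1)^{-\lambda}e^{\lambda^3-4\lambda^2-2}>100/\alpha .$$

The terms with $t\le0$ sum to at most $1$. So $F_{ij}(\theta_j-\theta_i+s)\le1/Z<\alpha/100$, which means that $\theta_j-\theta_i+s>u_{ij}(\alpha/100)$. ∎

### B.3 Proof of Theorem 2.2

**Running time.** The number of winner assignments with count vector $\xi$ is $\operatorname{per}(A)/\prod_a\xi_a!$. Here $A$ is the $m\times m$ incidence matrix with one row per slate and $\xi_a$ columns for item $a$. Jerrum et al. (2004) give a fully polynomial randomized approximation scheme for permanents of nonnegative matrices. So, with probability $1-\delta/4$, we obtain every $N_{ij}(t)$ within a factor $1\pm0.1$ in polynomial time.

These estimates determine $F_{ij}$ within a factor $2$. Let $u_{ij}$ be the point where the estimate crosses $\alpha/2$, rounded up by at most $1/m$, or $\infty$ if there is no crossing. The rounding changes $F_{ij}$ by a factor at most $e^2$, so $u_{ij}$ satisfies Step 1. Nonzero counts lie in $[1,n^m]$, so finite crossings have polynomial magnitude and can be found by bisection. The other steps take polynomial time.

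**The confidence region.** Let $\mathcal P=\{\theta':\theta'_j-\theta'_i\le u_{ij}\text{ for all }i\ne j\}$. By (1), $\theta\in\mathcal P$ except with probability $\delta/4$. We claim that, except with a further probability $\delta/2$,

$$\sup_{\theta'\in\mathcal P}d_\infty(M^{\theta'},M)=O(\omega+1/m).\tag{6}$$

This is trivial if $\omega>1/30$. Otherwise, assume the conclusion of Lemma B.5 and let $\theta+y\in\mathcal P$. That lemma and (2) give $|y_a-y_b|\le3\omega$ within each window.

Fix $i\in S$, normalize $y_i=0$, and let $\bar y$ be $y$ clipped to $[-\lambda,\lambda]$. Clipping changes $M_S^{\theta+y}(i)$ by at most $n\kappa e^{-\lambda}\le1/m$.

For each $j\in T_0$, there is a vector $z^j$ with $z^j_i=0$, $z^j_j=\bar y_j$, and $H(\theta,\theta+z^j)^2\le4K_1$. For $j=i$, take zero. Otherwise, apply Lemma B.5 to $(i,j)$ or $(j,i)$, according to the sign of $\bar y_j$. By (2), $z^j$ is within $6\omega$ of $\bar y$ on the window of $j$.

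Let $z^+$ and $z^-$ be the coordinatewise maximum and minimum of these vectors. Then $z^\pm_i=0$ and

$$z^--6\omega\mathbf1\le\bar y\le z^++6\omega\mathbf1.$$

By Lemma B.2(2), $H(\theta,\theta+z^\pm)^2\le8\lambda K_1\le K$. Both models are therefore within $\omega$ of $M$. The probability of choosing $i$ decreases in every other weight, so

$$e^{-6\omega}M_S^{\theta+z^+}(i)\le M_S^{\theta+\bar y}(i)\le e^{6\omega}M_S^{\theta+z^-}(i).$$

This proves (6).

**The corners.** Let $\mathcal P'$ be $\mathcal P$ with the added constraints $\theta'_j-\theta'_i\le nG$. Given $\theta'\in\mathcal P$, sort its coordinates and shrink every consecutive gap larger than $G$ to $G$, as in Lemma E.1 of Chierichetti et al. (2026b). Positive differences do not increase, and any negative difference that changes remains at most $-G$. The result therefore lies in $\mathcal P'$. Each choice probability changes by at most $ne^{-G}\le1/m$. In particular, $\mathcal P'\ne\varnothing$, so Step 2 succeeds.

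Among the points of $\mathcal P'$ with $\theta'_i=0$, the two corners for $i$ are the coordinatewise largest and smallest. They therefore minimize and maximize $M^{\theta'}_S(i)$ for all $S\ni i$ at once. Hence $\sup_{\mathcal P'}d_\infty(M^{\theta'},M')$ is attained at a corner, and

$$\sup_{\mathcal P}d_\infty(M^{\theta'},M')\le\bar d(M')\le\sup_{\mathcal P}d_\infty(M^{\theta'},M')+2/m .$$

Part 1 follows from $\theta\in\mathcal P$ and (6). Part 2 follows from part 1, (6), and Lemma B.1. ∎

## C Omitted Proofs from Section 3

### C.1 A Determinantal Representation

We use the following theorem (Helton and Vinnikov, 2007; Lewis et al., 2005). Let $p(u,\zeta,t)$ be a real homogeneous polynomial of degree $d$ with $p(1,0,0)=1$. If $p$ is real-rooted in $u$ for all real $\zeta,t$, then $p=\det(uI+\zeta P+tB)$ for some real symmetric $d\times d$ matrices $P,B$.

Let $X$ be stable, with generating polynomial $g$ of degree $d$. Fix a coordinate $a$ and a vector $x$ with $x_a=0$. The theorem gives

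$$g(u\mathbf1+\zeta e_a+tx)=\det(uI+\zeta P+tB).$$

We may take $P=\operatorname{diag}(p_1,\dots,p_d)$. The numbers $-p_r$ are the roots of $g(u\mathbf1+e_a)$, so they do not depend on $x$. Since $g$ does not vanish on positive or negative vectors, $p_r\in[0,1]$. For the same reason, $x\ge0$ implies $B\succeq0$.

In particular, $\mathbb Ez^{X_a}=\prod_r(1-p_r+p_rz)$, so $X_a$ is distributed as a sum of independent Bernoulli variables. Let $G_r$ and $G_{rs}$ be this product with the indicated factors removed. Put $Y=\langle x,X\rangle$ and $Y_2=\sum_bx_b^2X_b$. Setting $u=1$ and $\zeta=z-1$, and differentiating in $t$, gives

$$\mathbb E[Yz^{X_a}]=\sum_rB_{rr}G_r,\qquad\mathbb E[(Y^2-Y_2)z^{X_a}]=\sum_{r\ne s}(B_{rr}B_{ss}-B_{rs}^2)G_{rs}.\tag{7}$$

The first identity implies

$$\operatorname{Cov}(X_a,Y)=-\sum_rp_rB_{rr}.\tag{8}$$

Taking $x=e_b$ shows that $c_{ab}\ge0$. Since $\sum_bX_b$ is constant, $V:=\operatorname{Var}X_a=\sum_{b\ne a}c_{ab}$. Define the *star* form

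$$Q_a(x)=\sum_{b\ne a}c_{ab}(x_a-x_b)^2 .$$

Write $\operatorname{cum}$ for the third joint cumulant.

**Lemma C.1.** *We have $|\operatorname{cum}(X_a,Y,Y)|\le Q_a(x)$ and $\sum_{r,s}p_rB_{rs}^2\le Q_a(x)$. Moreover, $B$ can be chosen so that $(\sum_rp_r|B_{rr}|)^2\le VQ_a(x)$.*

*Proof.* The mean of $X_a$ under the tilt $\prod_b(1+tx_b)^{X_b}$ is $\operatorname{tr}(P(I+tB)^{-1})$. Its second derivative at zero gives

$$\operatorname{cum}(X_a,Y,Y)+Q_a(x)=2\operatorname{tr}(PB^2)\ge0.$$

The vector $d\mathbf1-X$ is also stable, with generating polynomial $g(1/z_1,\dots,1/z_n)\prod_bz_b^d$. It has the same covariance and opposite third cumulants. Applying the inequality to it gives $\operatorname{cum}(X_a,Y,Y)\le Q_a(x)$. The first two claims follow.

Every real symmetric matrix is orthogonally similar to one with constant diagonal. So we may make the diagonal of $B$ constant within each eigenspace of $P$.

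Let $B^+,B^-\succeq0$ represent the positive and negative parts of $x$. The polynomials $G_r$ for distinct values of $p_r$ are linearly independent. By (7), the trace of $B$ on each eigenspace therefore equals that of $B^+-B^-$. Using (8) and Cauchy–Schwarz,

$$\sum_rp_r|B_{rr}|\le\sum_rp_r(B^+_{rr}+B^-_{rr})=\sum_{b\ne a}c_{ab}|x_b|\le\sqrt{VQ_a(x)}.\qquad∎$$

*Proof of Lemma 3.1.* Part 1 follows from the closure properties in Appendix B.1, and part 2 was shown above. The cumulant bound in Lemma C.1 is unchanged by adding a constant to $x$, so it holds for all $x$. Apply it to the tilted vector:

$$|\phi'''|=\Big|\sum_ax_a\operatorname{cum}(X_a,Y,Y)\Big|\le\|x\|_\infty\sum_aQ_a(x)=2\|x\|_\infty\phi''.\qquad∎$$

### C.2 Conditioning on One Coordinate

**Lemma C.2.** *Let $\pi$ be the law of a sum $\xi$ of independent Bernoulli variables, with mean $\mu$ and variance $V\ge C$. For an integer $k$ with $|k-\mu|\le V/10$, put $\gamma=V^{-1/2}+|k-\mu|/V$. Then*

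$$\frac{\pi(k-1)}{\pi(k)}=e^{O(\gamma)},\qquad1-\frac{\pi(k)\pi(k-2)}{\pi(k-1)^2}=\frac{1+O(\gamma)}V.$$

*Proof.* Tilting by $e^{u\xi}$ gives another Bernoulli sum. Its mean and variance satisfy $\mu'(u)=V(u)$ and $|V'(u)|\le V(u)$. Thus $|\mu(u)-\mu|\ge V(1-e^{-|u|})$. In particular, the support, which is an interval, contains $k-2$, $k-1$, and $k$.

Take $u=\ln(\pi(k-1)/\pi(k))$. The tilted law $\tilde\pi$ has modes $k-1$ and $k$. Every mode of a Bernoulli sum is within $1$ of its mean (Darroch, 1964). Hence $|u|=O(\gamma)$, which proves the first claim. It also gives $\tilde V:=V(u)=Ve^{O(\gamma)}$.

The second expression is invariant under tilting. Let $\chi(t)=\mathbb E_{\tilde\pi}e^{\mathrm it(\xi-k+1)}$. By Fourier inversion, the expression equals

$$\frac{2\tilde\pi(k-1)-\tilde\pi(k)-\tilde\pi(k-2)}{\tilde\pi(k-1)}=\frac{\int(2-2\cos t)\chi(t)\,dt}{\int\chi(t)\,dt},$$

where the integrals run over one period centered at zero. For $|t|\le\tilde V^{-1/3}$, Taylor expansion gives $\chi(t)=e^{-\tilde Vt^2/2}(1+O(|t|+\tilde V|t|^3))$. Elsewhere, $|\chi(t)|\le e^{-\tilde V(1-\cos t)}\le e^{-c\tilde V^{1/3}}$. The ratio is therefore $(1+O(\tilde V^{-1/2}))/\tilde V$. ∎

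**Lemma C.3.** *Let $X$ be stable, with $\mu=\mathbb EX_a$ and $V=\operatorname{Var}X_a\ge C$. Let $|k-\mu|\le V/20$, and define $\gamma$ as above. For every $x$, the variable $Y=\langle x,X\rangle$ satisfies*

$$\Big|\operatorname{Var}(Y\mid X_a=k)-\operatorname{Var}Y+\frac{\operatorname{Cov}(Y,X_a)^2}V\Big|\le C\gamma\,Q_a(x).$$

*Proof.* Shift $x$ so that $x_a=0$, and write $Q=Q_a(x)$. Choose $B$ as in Lemma C.1. Let $B'\succeq0$ represent the vector $(x_b^2)_b$. By (8), $\sum_rp_rB'_{rr}=Q$.

Let $\pi$ be the law of $X_a$, and let $\pi_r,\pi_{rs}$ be the coefficient sequences of $G_r,G_{rs}$. Put $\ell_r=\pi_r(k)/\pi(k)$ and $\ell_{rs}=\pi_{rs}(k)/\pi(k)$. Removing two Bernoulli variables changes the mean and variance by $O(1)$, so Lemma C.2 applies to all these laws.

We have $\pi(k)=(1-p_r)\pi_r(k)+p_r\pi_r(k-1)$, and the same kind of identity relates $\pi_r$ to $\pi_{rs}$. These identities give

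$$\ell_r=1+O(p_r\gamma),\qquad\ell_{rs}=1+O((p_r+p_s)\gamma),$$

$$\ell_r\ell_s-\ell_{rs}=p_rp_s\frac{\pi_{rs}(k-1)^2-\pi_{rs}(k)\pi_{rs}(k-2)}{\pi(k)^2}=\frac{p_rp_s}V(1+O(\gamma)).$$

Extracting the coefficient of $z^k$ in (7) yields

$$\operatorname{Var}(Y\mid X_a=k)=\sum_rB'_{rr}\ell_r-\sum_{r\ne s}B_{rs}^2\ell_{rs}-\sum_rB_{rr}^2\ell_r^2-\sum_{r\ne s}B_{rr}B_{ss}(\ell_r\ell_s-\ell_{rs}).$$

Setting $z=1$ instead yields $\operatorname{Var}Y=\sum_rB'_{rr}-\sum_{r,s}B_{rs}^2$. By Lemma C.1, the first three terms above total $\operatorname{Var}Y+O(\gamma Q)$. The last sum equals

$$\frac1V\Big[\Big(\sum_rp_rB_{rr}\Big)^2-\sum_rp_r^2B_{rr}^2+O(\gamma)\Big(\sum_rp_r|B_{rr}|\Big)^2\Big]=\frac{\operatorname{Cov}(Y,X_a)^2}V+O(\gamma Q),$$

by (8) and Lemma C.1. ∎

### C.3 Proof of Theorem 3.2

Reveal the coordinates outside $T$ in a uniformly random order $a_1,a_2,\dots$. Let $L_t$ be the conditional covariance after $t$ steps, with $L_0=L$. Before the value of $X_{a_t}$ is revealed, let $\mu_t$ and $V_t$ be its conditional mean and variance. Let $Q_t$ be the matrix of its star form, and put $b_t=L_{t-1}e_{a_t}$. Define

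$$\hat L_t=L_t+\sum_{s\le t}\frac{b_sb_s^\top}{V_s},\qquad Z_t=1+\frac{|X_{a_t}-\mu_t|}{\sqrt{V_t}}.$$

Stop when all these coordinates are revealed, or as soon as $L/2\preceq\hat L_t\preceq2L$ fails. Call the stopping time $t^*$.

The vector $b_s$ vanishes on $a_1,\dots,a_{s-1}$ and equals $V_s$ on $a_s$. Given the values of $v$ on the unrevealed set $U_t$, we can therefore choose $v_{a_t},\dots,v_{a_1}$ in turn so that every $\langle b_s,v\rangle$ vanishes. Hence

$$L_t|_{U_t}=\operatorname{Sc}(\hat L_t,U_t).\tag{9}$$

For $t\le t^*$, applying (9) at time $t-1$ and using the hypothesis gives $V_t\ge1/(2R)$. Also, $Q_t\preceq L_{t-1}\preceq2L$, and the star matrices of all vertices sum to $2L_{t-1}\preceq4L$.

Let $A_t=\frac12L^{+/2}Q_tL^{+/2}$, where $L^{+/2}$ is the square root of the pseudoinverse. Then $0\preceq A_t\preceq I$. If $N$ choices remain for $a_t$, the average of $A_t$ over these choices is at most $(2/N)I$.

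A Bernoulli sum satisfies $\mathbb Ee^{u(\xi-\mu)}\le e^{Vu^2}$ for $|u|\le1$. So, given the past and $a_t$, we have $\mathbb Ee^{Z_t}\le2e^2<15$. Convexity gives $e^{Z_tA_t}\preceq I+e^{Z_t}A_t$. Therefore

$$\mathbb E[e^{Z_tA_t}\mid\text{past}]\preceq(1+30/N)I.$$

Using the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ at each step,

$$\mathbb E\operatorname{tr}\exp\Big(\sum_{t\le t^*}Z_tA_t\Big)\le n\prod_{N=1}^n(1+30/N)\le n(en)^{30}.$$

By Markov's inequality and a union bound, with probability at least $1-\beta$,

$$\sum_{t\le t^*}Z_tQ_t\preceq O(\ln(n/\beta))L,\qquad\max_{t\le t^*}Z_t=O(\ln(n/\beta)).$$

If the constant in the theorem is large enough, then on this event Lemma C.3 applies at every step $t\le t^*$, with $\gamma=Z_t/\sqrt{V_t}\le\sqrt{2R}\,Z_t$. It gives $\pm(\hat L_t-\hat L_{t-1})\preceq O(\sqrt R)Z_tQ_t$. Summing,

$$(1-\eta)L\preceq\hat L_{t^*}\preceq(1+\eta)L.$$

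Since $\eta\le1/2$, the process did not stop early. The theorem follows from (9) and the monotonicity of Schur complements. ∎

## D Omitted Proofs from Section 4

A pair with log-odds $z$ corresponds, after taking square roots of its probabilities, to the point at angle $\arctan e^{z/2}$ on the unit circle. Shifting the log-odds by $u$ thus has squared Hellinger distance $\Theta(A(z,u)^2)$, where

$$A(z,u)=\big|\arctan e^{(z+u)/2}-\arctan e^{z/2}\big|=\Big|\int_z^{z+u}\frac{dt}{4\cosh(t/2)}\Big|.$$

For a fixed sign of $u$, this increases with $|u|$. Since $\ln\cosh(t/2)$ is $\frac12$-Lipschitz,

$$A(z',u)^2\ge e^{-|z-z'|}A(z,u)^2,\qquad A(z,u)^2\ge c\,e^{-|z|}\min\{1,u^2\}.\tag{10}$$

For uniform pairs, $H(\theta,\theta+y)^2=\Theta(m/n^2)\sum_{a,b}A(\theta_b-\theta_a,y_b-y_a)^2$.

*Proof of Theorem 4.1.* **Upper bound.** Let $H(\theta,\theta+y)^2\le K$, and put $w'=e^{\theta+y}$. Fix a slate $S$ with at least two items and smallest index $i$. Normalize $\theta_i=0$. Shift $y$ so that zero is a median of its coordinates under the weights $e^{-|\theta_a|}$, whose total is $\nu_i$.

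For each $b$, items $a$ carrying at least half of this weight have $y_a$ weakly on the opposite side of zero from $y_b$. By (10),

$$\sum_aA(\theta_b-\theta_a,y_b-y_a)^2\ge\frac{\nu_i}2A(\theta_b,y_b)^2.$$

Summing over $b$ gives

$$\sum_bA(\theta_b,y_b)^2=O\Big(\frac{n^2K}{m\nu_i}\Big)=O(h),\qquad h:=\frac{\varepsilon^2}{\min\{1,\rho_i+\varepsilon\}}\le\varepsilon.$$

Since $w_b\le1$ on $S$ and $h$ is small, it follows that $\sum_{b\in S}(\sqrt{w'_b}-\sqrt{w_b})^2=O(h)$. In particular, $w'_i=1+O(\sqrt h)$. Let $\rho=w(S\setminus\{i\})\le\rho_i$. By Cauchy–Schwarz,

$$\sum_{b\in S}|w'_b/w'_i-w_b|=O\big(\sqrt{\rho h}+h+\rho\sqrt h\big).$$

The $\ell_1$-error on $S$ is at most $2/(1+\rho)$ times this quantity. It is therefore $O(\sqrt{\min\{1,\rho_i\}h}+h)=O(\varepsilon)$.

**Lower bound.** Let $i$ attain the maximum defining $\Gamma$.

*Case 1: $\rho_i\ge1$.* Multiply $w_i$ by $e^\varepsilon$. This has $H^2=O(m\nu_i\varepsilon^2/n^2)$. Some $U\subseteq\{i+1,\dots,n\}$ has $w(U)/w_i\in[1,2]$, and the error on $U\cup\{i\}$ is $\Omega(\varepsilon)$.

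*Case 2: $\rho_i<1$.* Multiply $w_{i+1},\dots,w_n$ by $1+\varepsilon/\rho_i$. The error on $\{i,\dots,n\}$ is $\Omega(\varepsilon)$. Only pairs $a\le i<b$ change, and $\sum_{a\le i<b}w_b/w_a\le\nu_i\rho_i$. Since $\arctan$ is $1$-Lipschitz,

$$H^2=O\Big(\frac{m\nu_i}{n^2}\big(\sqrt{\rho_i+\varepsilon}-\sqrt{\rho_i}\big)^2\Big)=O\Big(\frac{m\nu_i\varepsilon^2}{n^2(\rho_i+\varepsilon)}\Big).$$

In both cases, $H^2=O(m\varepsilon^2/(n^2\Gamma))$, which is at most $1/16$ when $c$ is small enough. ∎

## E Missing Constructions

*Proof of Theorem 2.3.* Let $N$ be a large perfect square and let $p=N^{-2}$. For $0\le s\le N$, create items $a_s,b_s$ of weight $p^{2s}$. For $0\le s<N$, create an item $v_s$ of weight $p^{2s+1}$. For each $s<N$, the log contains:

- $N^6$ copies of each of the *chain* pairs $\{a_s,a_{s+1}\}$ and $\{b_s,b_{s+1}\}$;
- $N^{3/2}$ copies of each of the *link* pairs $\{a_s,v_s\}$ and $\{v_s,b_{s+1}\}$.

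Thus $n=3N+2$, $m=O(N^7)$, and $\ln\kappa=4N\ln N$.

**Every single distant alternative is detectable.** Let $H(\theta,\theta+y)^2\le K=o(\sqrt N)$. By (10), the squared changes of $y$ along the chain pairs sum to $O(K/N^2)$. By Cauchy–Schwarz, $y$ is constant up to $o(1)$ on each chain.

Again by (10), the two links at $v_s$ contribute $\Omega(N^{-1/2}\min\{1,(y_{a_s}-y_{b_{s+1}})^2\})$ to $H^2$. Summing over $s$ shows that the constants on the two chains differ by $o(1)$. Finally, on every link, the originally lighter item now wins with probability $O(p+K/N^{3/2})=o(1)$.

So, in both models, consecutive weight levels have ratio $o(1)$, and $a_s,b_s$ have ratio $1+o(1)$. Each level has at most two items. On every slate, both winning distributions are therefore within $o(1)$ of the uniform distribution on the slate's top level. Hence $\omega(K)=o(1)$.

**A mixture of distant alternatives is not detectable.** Multiply the weight of every $b_s$ by $3/4$. Multiply the weight of $v_s$ by $1+\zeta_s/2$, where the $\zeta_s$ are independent uniform signs. The chain pairs are unaffected. The weight ratios on the two links at $v_s$ become $p(1+\zeta_s/2)$ and $p(1-\zeta_s/2)$.

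Under $\operatorname{Bernoulli}(q)$, the product of the likelihood ratios of $\operatorname{Bernoulli}(q_1)$ and $\operatorname{Bernoulli}(q_2)$ has mean $1+(q_1-q)(q_2-q)/(q(1-q))$. The $\chi^2$-divergence of the mixture from the true law of the log thus satisfies

$$1+\chi^2\le\Big(\mathbb E_{\zeta,\zeta'}\,e^{2N^{3/2}p\,(\zeta\zeta'/4+O(p))}\Big)^N=\cosh\Big(\frac1{2\sqrt N}\Big)^Ne^{o(1)}\le e^{1/8+o(1)}.$$

For large $N$, the total variation distance is at most $\frac12\sqrt{\chi^2}<1/4$.

On $\{a_0,b_0\}$, the true winning distribution is $(1/2,1/2)$, while every alternative has $(4/7,3/7)$. These are at $\ell_1$-distance $1/7$. The proof of Proposition 2.1, applied to this slate and this mixture, shows that every honest procedure outputs $\bar\varepsilon\ge1/14$ with probability at least $1/2$. ∎
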